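# Learning the Optimal Predictive Factor with Arbitrary Loadings and Unknown Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

In a factor model, one combination of the predictors carries all the information needed for a linear forecast of a target. We determine how accurately this optimal predictive factor can be learned when the loadings and the idiosyncratic variances are unknown and unrestricted. The model has $N$ predictors, an unknown number $r$ of factors with stable second moments, independent sub-Gaussian errors, and $T\gtrsim r\log(eN)$ observations. It need not be identified. We construct a forecast whose loss in out-of-sample $R^2$ is, with high probability, of order at most $r\log(eN)/T+\Delta$, where $\Delta$ is an explicit function of the factor strengths. A version built from polynomially many convex programs and eigendecompositions attains $r^2\log(eN)/T+\Delta$. For Gaussian models with large $N$ and $r\le\sqrt N$, the first rate is minimax among linear forecasts. The term $\Delta$ is unavoidable for every profile of strengths, even if the variances are known.

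**Key Words:** Factor model, Weak factors, Heteroskedasticity, Supervised dimension reduction, Minimax rate

**JEL:** C38; C53; C55.

## 1 Introduction

Forecasters of returns and output have more candidate predictors than a regression can absorb, and they usually compress them with a factor model. Principal component analysis (PCA) and partial least squares are the standard tools; see Stock and Watson (2002), Bai and Ng (2006) and Kelly and Pruitt (2015). Jiang, Li, Tong, and Zhou (2024) point out that a single combination of the predictors suffices for a given target, however many latent factors there are. They call it the optimal predictive factor and estimate it by a supervised EM (SEM) algorithm, which weights each predictor by the inverse of its estimated noise variance.

Their theory, like that of Bai and Li (2012), needs pervasive factors, bounded loadings, and variances in a fixed compact interval. But weighting matters most when these conditions fail. Their own simulations draw the noise standard deviations from $U[0,2]$, so the smallest variance is of order $N^{-2}$ and a few predictors hold most of the information.

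In this paper, we ask how well the optimal predictive factor can be learned with no restriction on the loadings or the variances. For exact factor models with independent sub-Gaussian errors and $T\gtrsim r\log(eN)$, we attain a loss of order
$$\frac{r\log(eN)}{T}+\Delta .$$
Here $\Delta$, defined in (3) below, measures the cost of learning the loadings. We prove matching lower bounds in Gaussian models with large $N$ and $r\le\sqrt N$. A forecaster who knows every variance must also pay $\Delta$ in the worst case over the directions of the loadings. In this sense, ignorance of $N$ arbitrary variances costs no more than selecting $r$ regressors.

The proof rests on two facts. First, although the variances need not be identified, all but $O(r)$ of them can be estimated to relative accuracy $\sqrt{r\log(eN)/T}$ by convex programming. Second, once the panel is rescaled by these estimates, the optimal factor is close to a combination of $O(r)$ principal components and $O(r)$ individual predictors. This needs no gap between eigenvalues. The target then determines the combination.

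Our paper adds to the literature on weak and heteroskedastic factor models. Bai and Ng (2023) and Giglio, Xiu, and Zhang (2023) relax pervasiveness while keeping conditions on the loadings and errors. Bing, Bunea, Strimas-Mackey, and Wegkamp (2021) give finite-sample prediction bounds without identification, but their bounds depend on the largest noise variance. Saunderson, Chandrasekaran, Parrilo, and Willsky (2012) and Zhang, Cai, and Wu (2022) allow unknown variances when the loadings are incoherent, meaning that no predictor has high leverage. Leeb and Romanov (2021) study the gain from whitening the noise.

Our paper also builds on sparse regression. The closest work is Kelner, Koehler, Meka, and Rohatgi (2024), who handle an arbitrary diagonal plus low-rank covariance when the regression vector is sparse. We adapt their rescaled Lasso. The optimal predictive factor is generally dense, so their theorem does not apply to it. Fan, Lou, and Yu (2024) combine principal components with individual predictors under pervasive factors.

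Section 2 gives the model, the estimator and the results. Section 3 concludes, and the Appendix contains the proofs.

## 2 Optimal Prediction

We first define the loss. We then reduce the dimension of the problem, describe the estimator, and state the upper and lower bounds.

### 2.1 The model

We observe, for $t=1,\dots,T$,
$$y_t=\beta'f_t+\varepsilon_t,\qquad x_t=\Lambda f_t+e_t, \tag{1}$$
where $x_t\in\mathbb R^N$, $f_t\in\mathbb R^r$ is latent, and $1\le r\le N$. The target is dated by the predictors used to forecast it. Write
$$L=\log(eN),\qquad \gamma=N/T,$$
and split the sample into four consecutive blocks of $n=\lfloor T/4\rfloor$ observations.

**Assumption A.** The sample factors are fixed constants. In each block, $\|n^{-1}\sum_t f_tf_t'-I_r\|\le K\sqrt{rL/n}$.

**Assumption B.** The errors $\varepsilon_t$ and $e_{it}$ are mutually independent and have mean zero. Their variances are $\sigma^2>0$ and $\omega_i>0$. The standardized errors have sub-Gaussian norm at most $K$.

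Random factors, serially dependent or not, are covered by conditioning if they are independent of the errors and satisfy Assumption A. Independent $N(0,I_r)$ factors satisfy it with an absolute $K$ and probability at least $1-(eN)^{-2}$ when $n\ge rL$. Nothing is assumed about $\Lambda$ or about $\Omega=\operatorname{diag}(\omega_i)$.

A forecast $w'x$ is evaluated on an independent new observation from (1) with $\mathbb Eff'=I_r$. We normalize $\|\beta\|^2+\sigma^2=1$. Put $\|v\|_A^2=v'Av$ and
$$\Sigma=\Lambda\Lambda'+\Omega,\qquad M=\Lambda'\Omega^{-1}\Lambda .$$
After rotating the factors, $M=\operatorname{diag}(s_1,\dots,s_r)$. We call $s_j\ge0$ the strength of factor $j$. The optimal predictive factor is $w^{*\prime}x$. Its weights and mean squared forecast error (MSFE) are
$$w^*=\Omega^{-1}\Lambda(I+M)^{-1}\beta,\qquad R^*=\sigma^2+\beta'(I+M)^{-1}\beta .$$
The loss in out-of-sample $R^2$ from using $w$ instead is
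$$\ell(w)=\mathbb E(y-w'x)^2-R^*=\|w-w^*\|_\Sigma^2 . \tag{2}$$
Our results are expressed through
$$\mathcal E=\sum_{j:\,s_j>0}\beta_j^2\,\frac{s_j}{1+s_j}\,\min\Big(1,\frac{\gamma}{s_j^2}\Big),\qquad \Delta=\min(\mathcal E,\ \gamma R^*). \tag{3}$$
Factor $j$ contributes $\beta_j^2s_j/(1+s_j)$ to the population $R^2$. The index $\mathcal E$ counts all of this contribution as lost when $s_j\le\sqrt\gamma$, and a fraction $\gamma/s_j^2$ of it otherwise.

Constants $c,C$, and those implicit in $\lesssim$, depend only on $K$. "With high probability" (w.h.p.) means with probability at least $1-C'(eN)^{-6}$, where $C'$ counts the events used; fewer than 50 are used in total. We write $\mathbb R^J$ for the vectors supported on $J$, and $\circ$ for the entrywise product.

### 2.2 Optimal dimension reduction

A Gaussian factor that loads on only one predictor cannot be separated, using the predictors, from that predictor's noise. So as many as $r$ variances may be impossible to learn. We therefore work with a positive matrix $D=\operatorname{diag}(d_i)$ that is accurate only outside an unknown set $J$:
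$$|d_i-\omega_i|\le\eta\min(d_i,\omega_i)\quad(i\notin J),\qquad |J|\le34r,\qquad \eta=C\sqrt{rL/T}. \tag{4}$$
On $J$, the errors may be arbitrarily large in either direction.

Let $S=n^{-1}\sum_t x_tx_t'$ in the block being used. Take the $q$ leading and $q$ trailing eigenvectors of $D^{-1/2}SD^{-1/2}$, multiply them by $D^{-1/2}$, and call their span $W_q(D)$. If $2q\ge N$, this is all of $\mathbb R^N$. Trailing eigenvectors are included because an overstated variance can produce an informative small eigenvalue.

**Proposition 1.** *Suppose Assumptions A and B hold, $T\ge CrL$ and $N\ge rL$. Let $D$ satisfy (4) and be independent of the block. Then w.h.p.*
$$\min\{\ell(w):w\in W_{35r}(D)+\mathbb R^J\}\lesssim \frac{rL}{T}+\mathcal E .$$

It remains to find such a $D$ and to fit the combination without knowing $J$.

### 2.3 Estimation through convex programs

Write $\|v\|_n=\|v\|_S$. For a subspace $W\subset\mathbb R^N$ and $0<\lambda<1$, let $\tau(W,\lambda)$ be the coordinatewise largest vector $\tau\ge0$ such that
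$$\tau_i|v_i|\le\|v+w\|_n+\lambda\|\tau\circ v\|_1\qquad\text{for all } i,\ v\in\mathbb R^N,\ w\in W. \tag{5}$$
This is a variant of the "smart scaling" of Kelner et al. (2024). The feasible set is compact and closed under coordinatewise maxima. So its largest element exists and maximizes $\sum_i\tau_i$.

Let $X$ be the $n\times N$ data matrix. By duality, (5) holds for index $i$ exactly when some $z_i\perp XW$ with $\|z_i\|\le1$ satisfies
$$|n^{-1/2}(X'z_i)_j-\tau_i1\{j=i\}|\le\lambda\tau_j\quad\text{for all } j .$$
Thus $\tau(W,\lambda)$ solves a second-order cone program.

To estimate $\omega_i$, we hedge the factor exposure of predictor $i$ with one random half of the panel and test the hedge against the other half. The use of two disjoint groups goes back to the identification argument of Anderson and Rubin (1956).

**Algorithm 1. Idiosyncratic variances, given a trial number $k$ of factors**

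1. On block 1, compute $\tau=\tau(\{0\},1/(8\sqrt k))$. Set $\mathcal B=\{v:\|v\|_n\le4,\ \|\tau\circ v\|_1\le2\sqrt k\}$.
2. Assign each predictor to a set $A$ or a set $B$ by a fair coin. For each $i$, solve
$$\min_{d\in\mathbb R,\ v\in\mathcal B\cap\mathbb R^{A\cup\{i\}},\ \tau_iv_i=1}\ \ \max_{u\in\mathcal B\cap\mathbb R^{B\cup\{i\}}}\ |u'Sv-d\,u_iv_i| . \tag{6}$$
3. Repeat step 2 independently $\lceil60L\rceil$ times. Let $d_i$ be the median of the resulting values of $d$. Undefined or nonpositive values are replaced by an arbitrary positive number.

Since $v_i$ is fixed, (6) is convex. Dualizing the inner maximum makes it a second-order cone program.

**Proposition 2.** *Under Assumptions A and B with $T\ge CrL$, the output of Algorithm 1 for $k=r$ satisfies (4) w.h.p.*

**Algorithm 2. Forecasting based on one estimated factor**

1. For each $k=1,\dots,\min(N,n)$, put $q=35k$ and do the following.
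   - Obtain $D$ from Algorithm 1, and compute $W=W_q(D)$ on block 2.
   - On block 3, fit a vector $w_k=v+w$ with $w\in W$ in one of two ways.
     - *Subset version.* Use least squares, subject to $v$ having at most $q$ nonzero entries.
     - *Convex version.* Compute $\tau=\tau(W,1/(8q))$ and minimize
$$n^{-1}\sum_t\big(y_t-(v+w)'x_t\big)^2+\mu\|\tau\circ v\|_1 .$$
Here $\mu=C_0\sqrt{L/n}\,(n^{-1}\sum_ty_t^2)^{1/2}$, and $C_0$ is a large constant depending only on $K$.
2. Let $w_0$ be a least squares fit on all $N$ predictors in block 3.
3. On block 4, regress $y_t$ on each single factor $w_k'x_t$, $k\ge0$. Keep the best fit, and let $\widehat w$ be its slope times $w_k$.

The convex version solves polynomially many cone programs and symmetric eigenproblems, each of polynomial size. Neither version uses $r$, $M$ or $\Omega$.

### 2.4 Finite-sample properties

**Theorem 1.** *Suppose Assumptions A and B hold and $T\ge CrL$. For every $\Lambda$, $\Omega$ and $\beta$, with probability at least $1-(eN)^{-2}$,*
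$$\ell(\widehat w)\le C\Big(\frac{r\log(eN)}{T}+\Delta\Big)\quad\text{for the subset version,}$$
$$\ell(\widehat w)\le C\Big(\frac{r^2\log(eN)}{T}+\Delta\Big)\quad\text{for the convex version.}$$

For the lower bounds, a *Gaussian model* is (1) with independent $N(0,I_r)$ factors and Gaussian errors. An estimator is any rule, possibly randomized, that maps the sample to a weight vector.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ such that the following holds for $N\ge\max(N_0,4r)$, every $T$, and every estimator $\widehat w$.*

*(a) Fix any $M$, $\beta$, $\sigma^2$ and $\Omega$, all known to the estimator. In some Gaussian model with these values, $\ell(\widehat w)\ge c\Delta$ with probability at least $1/2$.*

*(b) Fix any $\Delta_0>0$. In some Gaussian model with $r$ factors and $\Delta\le\Delta_0$, $\ell(\widehat w)\ge c\min\{1,r\log(N/r)/T\}$ with probability at least $1/2$.*

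**Corollary 1.** *Let $N\ge N_0$, $r\le\sqrt N$, $T\ge CrL$ and $0<\Delta_0\le\min(1,\gamma)/4$. Over Gaussian models with $r$ factors and $\Delta\le\Delta_0$, the smallest loss that can be guaranteed with probability above $1/2$ is of exact order*
$$\frac{r\log(eN)}{T}+\Delta_0 .$$

**Remark 1.** Theorem 2(a) takes the worst case over the directions of the loadings. Concentrated loadings can be easier, and Algorithm 2 also benefits from them. Fix $k$ with $r\le k\le N$ and a set $A$ of at most $k$ predictors, with strength matrix $M_A=\Lambda_A'\Omega_A^{-1}\Lambda_A$. The bounds in Theorem 1 remain true with $k$ in place of $r$ and $\beta'(I+M_A)^{-1}\beta$ in place of $\Delta$.

**Remark 2.** We do not prove that efficient methods must pay $r^2$, but there is reason to expect it. Let $(y,x)$ have covariance $I-(1-\omega)vv'$, where $v$ is a unit vector with $r+1$ nonzero entries of equal size, one of them on $y$. This is an $r$-factor model in which $R^*$ and $\Delta$ vanish as $\omega\to0$. Kelner et al. (2024) and Buhai, Ding, and Tiegel (2024) give evidence that detecting such sparse negative spikes in polynomial time takes about $r^2$ observations.

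### 2.5 Comparison with SEM, PCA and sparse regression

With pervasive factors, $s_j\asymp N$ and $\Delta\lesssim1/(NT)$. The subset version then gives
$$\text{MSFE}\le\sigma^2+\beta'M^{-1}\beta+O(rL/T).$$
This has the form of the SEM expansion in Jiang et al. (2024). In that regular setting their expansion is sharper, since it has no logarithm and gives the constant.

For regression on principal components, Bing et al. (2021) bound $\text{MSFE}-\sigma^2$ by a constant times
$$\frac{(r+\log T)\sigma^2}{T}+\Big(\|\Omega\|+\frac{\operatorname{tr}\Omega}{T}\Big)\beta'(\Lambda'\Lambda)^{-1}\beta . \tag{7}$$
With equal variances, one factor, fixed $\beta$ and $N\ge T$, this vanishes only if $s_1\gg N/T$. Theorem 1 needs only $s_1\gg\sqrt{N/T}$ and $\log N\ll T$. The square root is the familiar detection threshold for PCA in white noise (Baik, Ben Arous, and Péché, 2005; Onatski, 2012). Our results show that this threshold can be reached for forecasting under any unknown variances.

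The following example needs both the dense and the sparse part of our method. Let $N=T^2$, $\theta=T^{-1/8}$, $\sigma^2=1/2$, and
$$y=f_2/\sqrt2+\varepsilon,\qquad x_1=f_1+\theta f_2+e_1,\qquad x_i=T^{-1/2}f_1+e_i\quad(i\ge2),$$
with $\omega_1=1/T$ and all other $\omega_i=1$. Every predictor has variance close to one. The bound (7) diverges, because $(\Lambda'\Lambda)_{22}=\theta^2$. Every set $A$ of at most $T$ predictors has $M_A\preceq T(1,\theta)'(1,\theta)+\operatorname{diag}(1,0)$, so its population $R^2$ is at most $\theta^2\to0$.

Yet both strengths are at least $\det M/\operatorname{tr}M\asymp T^{3/4}$. Hence $R^*\to1/2$ and $\Delta\lesssim T^{-1/2}$. The convex version has an out-of-sample $R^2$ that tends to $1/2$, the value obtained by observing the factors.

## 3 Conclusions

In exact factor models with independent sub-Gaussian errors, the optimal predictive factor can be learned without pervasiveness, bounded variances, incoherence or identification. The loss consists of a selection cost $r\log(eN)/T$ and a cost $\Delta$ that remains when the variances are known. Convex methods attain the same bound with $r^2$ in place of $r$.

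We have not optimized the constants or evaluated the procedure on data. Serially or cross-sectionally dependent errors, and errors with only a few moments, are outside our results.

## References

Anderson, T. W., Rubin, H., 1956. Statistical inference in factor analysis. Proceedings of the Third Berkeley Symposium 5, 111–150.

Bai, J., Li, K., 2012. Statistical analysis of factor models of high dimension. Annals of Statistics 40, 436–465.

Bai, J., Ng, S., 2006. Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. Econometrica 74, 1133–1150.

Bai, J., Ng, S., 2023. Approximate factor models with weaker loadings. Journal of Econometrics 235, 1893–1916.

Baik, J., Ben Arous, G., Péché, S., 2005. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. Annals of Probability 33, 1643–1697.

Bing, X., Bunea, F., Strimas-Mackey, S., Wegkamp, M., 2021. Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond. Journal of Machine Learning Research 22. arXiv:2007.10050.

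Buhai, R.-D., Ding, J., Tiegel, S., 2024. Computational-statistical gaps for improper learning in sparse linear regression. Conference on Learning Theory.

Candès, E., Romberg, J., Tao, T., 2006. Stable signal recovery from incomplete and inaccurate measurements. Communications on Pure and Applied Mathematics 59, 1207–1223.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A., 2015. Uniform sampling for matrix approximation. Innovations in Theoretical Computer Science. arXiv:1408.5099.

Fan, J., Lou, Z., Yu, M., 2024. Are latent factor regression and sparse regression adequate? Journal of the American Statistical Association 119, 1076–1088.

Giglio, S., Xiu, D., Zhang, D., 2023. Prediction when factors are weak. Working paper, University of Chicago.

Jiang, F., Li, K., Tong, G., Zhou, G., 2024. Optimal predictive factor: Learning about the market risk premium from a large set of predictors. Working paper.

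Kelly, B., Pruitt, S., 2015. The three-pass regression filter: A new approach to forecasting using many predictors. Journal of Econometrics 186, 294–316.

Kelner, J., Koehler, F., Meka, R., Rohatgi, D., 2024. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Leeb, W., Romanov, E., 2021. Optimal spectral shrinkage and PCA with heteroscedastic noise. IEEE Transactions on Information Theory 67, 3009–3037.

Massart, P., 2007. *Concentration Inequalities and Model Selection*. Springer.

Onatski, A., 2012. Asymptotics of the principal components estimator of large factor models with weakly influential factors. Journal of Econometrics 168, 244–258.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A., Willsky, A. S., 2012. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM Journal on Matrix Analysis and Applications 33, 1395–1416.

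Stock, J. H., Watson, M. W., 2002. Forecasting using principal components from a large number of predictors. Journal of the American Statistical Association 97, 1167–1179.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

Vu, V. Q., Lei, J., 2013. Minimax sparse principal subspace estimation in high dimensions. Annals of Statistics 41, 2905–2947.

Zhang, A. R., Cai, T. T., Wu, Y., 2022. Heteroskedastic PCA: Algorithm, optimality, and applications. Annals of Statistics 50, 53–80.

## Appendix A: Proofs

### A.1 Preliminary lemmas

Put $\kappa=\sqrt{L/n}$ and $\xi_i=e_i/\sqrt{\omega_i}$, and let $\iota_i$ be the $i$th coordinate vector. A *form* is a linear combination of the coordinates of $(f,\varepsilon/\sigma,\xi_1,\dots,\xi_N)$.

For forms $Y,Z$, let $\langle Y,Z\rangle=\mathbb EYZ$ at the forecast date, and let $\langle Y,Z\rangle_n$ be the block average of $Y_tZ_t$. Thus $\|v'x\|=\|v\|_\Sigma$ and $\|v'x\|_n=\|v\|_n$. The form $\tilde y=y-w^{*\prime}x$ has $\|\tilde y\|^2=R^*\le1$ and is orthogonal to every $v'x$. "Fixed" means independent of the errors in the block being used.

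**Lemma 1.** *Let $\mathcal V$ be a fixed finite family of spaces of forms, each of dimension at most $m$. Suppose $\delta=C\sqrt{(m+\log|\mathcal V|+rL)/n}\le1$. With probability at least $1-(eN)^{-7}$,*
$$|\langle Y,Z\rangle_n-\langle Y,Z\rangle|\le\delta\|Y\|\|Z\|$$
*whenever $Y$ and $Z$ lie in the same member of $\mathcal V$.*

*Proof.* Enlarge each space to the orthogonal sum of the factor coordinates and its projection on the error coordinates. In an orthonormal basis, the sample second-moment matrix has three distinct blocks.

Assumption A controls the factor block. For $x\le cn$, the error block is within $C\sqrt{(m+x)/n}$ of the identity with probability $1-2e^{-x}$. This is the covariance bound for independent isotropic sub-Gaussian vectors (Vershynin, 2018, Theorem 4.6.1). The cross block, evaluated at two fixed unit vectors, is centered and sub-Gaussian with variance proxy $C/n$. Taking $1/4$-nets of both spheres bounds its norm by $C\sqrt{(m+r+x)/n}$ with probability $1-2e^{-x}$.

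Take $x=\log|\mathcal V|+9L$ and a union bound. ∎

**Lemma 2.** *Let $\mathcal H$ be a fixed space of forms of dimension $p$. For $Y\in\mathcal H+\operatorname{span}(\xi_i)$, put*
$$[Y]=\min\Big\{\|\alpha\|_1:Y-\sum_i\alpha_i\xi_i\in\mathcal H\Big\}.$$
*W.h.p., for all such $Y,Z$ and all integers $m\ge1$ with $\delta_m=C\sqrt{(p+(m+r)L)/n}\le1$,*
$$|\langle Y,Z\rangle_n-\langle Y,Z\rangle|\le\delta_m\Big(\|Y\|+\frac{2[Y]}{\sqrt m}\Big)\Big(\|Z\|+\frac{2[Z]}{\sqrt m}\Big). \tag{A.1}$$
*If $p+rL\le cn$, then on the same event*
$$\big|\|Y\|_n-\|Y\|\big|\le\|Y\|/10+C\kappa[Y]. \tag{A.2}$$

*Proof.* For each admissible $m\le N$, apply Lemma 1 to the spaces spanned by $\mathcal H$ and $\min(2m,N)$ of the $\xi_i$. The event for $m=N$ also covers larger $m$.

Following Candès, Romberg, and Tao (2006), sort the minimizing $\alpha$ by magnitude and cut it into groups of $m$ entries. Write $Y=Y_0+Y_1+\cdots$, where $Y_0$ consists of the part in $\mathcal H$ and the first group. The Euclidean norm of each later group is at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding group. Hence
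$$\sum_{j\ge1}\|Y_j\|\le[Y]/\sqrt m,\qquad \|Y_0\|\le\|Y\|+[Y]/\sqrt m .$$
Decompose $Z$ in the same way and sum over pairs to get (A.1).

For (A.2), choose $m\asymp n/L$ with $\delta_m\le1/100$, and use $|a-b|\le|a^2-b^2|^{1/2}$ for $a,b\ge0$. ∎

**Lemma 3.** *Let $\widehat w$ be a least squares fit over the union of a fixed family $\mathcal W$ of subspaces of dimension at most $m$. If $m+\log|\mathcal W|+rL\le cn$, then w.h.p.*
$$\ell(\widehat w)\le3\min_{w\in\bigcup\mathcal W}\ell(w)+CR^*\,\frac{m+\log|\mathcal W|+rL}{n}.$$

*Proof.* Let $w^\circ$ attain the minimum. Apply Lemma 1, with $\delta\le1/4$, after adding $\tilde y$, $w^{*\prime}x$ and $w^{\circ\prime}x$ to each space. For $w\in\bigcup\mathcal W$, the sample squared error minus $\|\tilde y\|_n^2$ equals
$$\|w-w^*\|_n^2-2\langle\tilde y,(w-w^*)'x\rangle_n .$$
The cross term is at most $2\delta\sqrt{R^*\ell(w)}\le\ell(w)/4+4\delta^2R^*$ in absolute value. So the expression lies between $\ell(w)/2-4\delta^2R^*$ and $3\ell(w)/2+4\delta^2R^*$. Compare $\widehat w$ with $w^\circ$. ∎

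**Lemma 4.** *Let $W$ be fixed with $\dim W\le m$, and let $\tau=\tau(W,\lambda)$. Suppose $n\ge C(m/\lambda+(r+\lambda^{-2})L)$. There is a fixed set $H$ with $|H|\le2m/\lambda$ such that the following holds. Let $\mathcal H$ be spanned by the factors, $\tilde y$, the forms $w'x$ for $w\in W$, and the $\xi_i$ for $i\in H$. On the event of Lemma 2,*
$$\tau_i\ge\tfrac12\sqrt{\omega_i}\quad(i\notin H),\qquad [(v+w)'x]\le2\|\tau\circ v\|_1\quad(v\in\mathbb R^N,\ w\in W). \tag{A.3}$$

*Proof.* We use Lemma 1 of Cohen et al. (2015). It states that, for any matrix with $m$ columns and any $a>0$, the rows can be multiplied by weights $\pi_i\in[0,1]$ so that every leverage score is at most $a$, with $\pi_i\ne1$ for at most $m/a$ rows.

Apply it to a basis of $\Omega^{1/2}W$ with $a=\lambda/2$, and put $H=\{i:\pi_i\ne1\}$. The projector $P$ onto $\operatorname{diag}(\pi)\Omega^{1/2}W$ satisfies $|P_{ij}|\le\sqrt{P_{ii}P_{jj}}\le\lambda/2$.

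The vector $\pi\circ(I-P)\iota_i$ has norm at most one and is orthogonal to $\Omega^{1/2}W$. With $\alpha=\Omega^{1/2}v$, this gives
$$\|v+w\|_\Sigma\ge\|v+w\|_\Omega\ge\pi_i|\alpha_i|-\tfrac\lambda2\|\pi\circ\alpha\|_1 .$$
Also $[(v+w)'x]\le\sum_{j\notin H}|\alpha_j|\le\|\pi\circ\alpha\|_1$. By (A.2) and $C\kappa\le\lambda/4$,
$$\|v+w\|_n\ge\tfrac12\pi_i|\alpha_i|-\tfrac\lambda2\|\pi\circ\alpha\|_1 .$$
So the vector with entries $\pi_i\sqrt{\omega_i}/2$ satisfies (5). The largest solution $\tau$ dominates it, and both claims follow. ∎

### A.2 Proof of Proposition 1

Rescale the predictors so that $D=I$. This changes neither $M$ nor the loss. Put $q=35r$ and $W=W_q(D)$. We may assume $2q<N$ and $\Lambda\ne0$. Define
$$a_j=\frac{\beta_j}{1+s_j}\,1\{s_j^2>\gamma\},\qquad w^\circ=\Omega^{-1}\Lambda a .$$
Since $\|\Omega^{-1}\Lambda b\|_\Sigma^2=b'M(I+M)b$ for every $b$, we have
$$\ell(w^\circ)+\gamma\sum_{j:\,s_j^2>\gamma}a_j^2\Big(1+\frac1{s_j}\Big)=\mathcal E. \tag{A.4}$$
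Since $\|Ma\|\le\|\beta\|\le1$, we also have
$$\|w^\circ\|_\Omega^2=a'Ma\le\|a\|\le1. \tag{A.5}$$
It suffices to show that $\operatorname{dist}_\Sigma(w^\circ,W+\mathbb R^J)^2\lesssim\eta^2+\mathcal E$. Note that (4) gives $|1-\omega_i|\le\eta\sqrt{\omega_i}$ outside $J$. Let $c_0$ be a small constant.

*Case 1: $\gamma\le c_0$.* Because $rL\le N$, we have $\eta\lesssim\sqrt\gamma$. Lemma 1 gives $|v'(S-\Sigma)v|\lesssim\sqrt\gamma\,v'\Sigma v$ for all $v$.

On the subspace $\{v:\Lambda'v=0,\ v_J=0\}$, it follows that $v'Sv=(1+O(\sqrt\gamma))\|v\|^2$. This subspace has codimension at most $q$. By the Courant–Fischer theorem, all eigenvalues of $S$ other than the $q$ largest and $q$ smallest equal $1+O(\sqrt\gamma)$. Replace those middle eigenvalues by one, and call the result $\tilde\Sigma$. Then
$$|u'(\tilde\Sigma-\Sigma)v|\le C\sqrt\gamma\,\|u\|_\Sigma\|v\|_\Sigma\quad\text{for all }u,v,$$
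and $C\sqrt\gamma\le1/2$ for small $c_0$. In particular, the two norms are equivalent.

Let $v$ have $\|v\|_{\tilde\Sigma}=1$ and be $\tilde\Sigma$-orthogonal to $W+\mathbb R^J$. Since $\tilde\Sigma W=W$, we get $v\perp W$, and hence $\tilde\Sigma v=v$. It follows that $v_J=0$ and $\|v\|=1$.

Put $z=\Omega^{-1}\Lambda M^{+}a$, where $M^+$ is the pseudoinverse. Then $\Omega w^\circ=\Lambda a=(\Sigma-\Omega)z$, so
$$w^{\circ\prime}\tilde\Sigma v=w^{\circ\prime}v=(w^\circ+z)'(I-\Omega)v+z'(\Sigma-\tilde\Sigma)v .$$
The right side is at most $\eta\|w^\circ\|_\Omega+C\sqrt\gamma\|z\|_\Sigma$. The supremum of the left side over such $v$ is the $\tilde\Sigma$-distance from $w^\circ$ to $W+\mathbb R^J$. Finally, $\gamma\|z\|_\Sigma^2$ is the second term in (A.4). With (A.5), this proves the claim.

*Case 2: $\gamma>c_0$.* Treat the errors in $J$ as additional factors. Let $\Gamma$ consist of $\Lambda$ and the columns $\sqrt{\omega_i}\,\iota_i$ for $i\in J$. Then $\Sigma=\Gamma\Gamma'+\bar\Omega$ with $0\preceq\bar\Omega\preceq2I$, and $\operatorname{rank}\Gamma\le q$. We first show that w.h.p.
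$$\operatorname{dist}_\Sigma(\Gamma b,W)^2\lesssim\gamma\|b\|^2\quad\text{for all }b. \tag{A.6}$$

Let $E$ be the $n\times N$ error matrix with its columns in $J$ set to zero, and put $\nu=\operatorname{tr}\bar\Omega$. For a unit vector $z\in\mathbb R^n$, $\|E'z\|^2$ has mean $\nu$ and is a sum of $N$ independent variables of bounded sub-exponential norm. Bernstein's inequality and a $1/4$-net give, with probability at least $1-2e^{-n}$,
$$\|EE'-\nu I\|\lesssim\sqrt{Nn}+n\lesssim n\sqrt\gamma,\qquad \|E\|^2\lesssim n\gamma .$$

Let $U$ be an orthonormal basis of the range of $\Gamma$. Put $G=XU$ and $\Sigma_U=U'\Sigma U$. Lemma 1 gives $G'G\succeq n\Sigma_U/2$ and $\|EU\|^2\lesssim n$. Since $X(I-UU')=E(I-UU')$,
$$XX'-\nu I=GG'+\Xi,\qquad \Xi=EE'-\nu I-EUU'E',\qquad \|\Xi\|\lesssim n\sqrt\gamma .$$
Let $\Pi$ project onto the $q$ leading left singular vectors of $X$, so that the range of $X'\Pi$ lies in $W$. The matrix $GG'$ is positive semidefinite of rank at most $q$. Weyl's inequality therefore gives $\|(XX'-\nu I)(I-\Pi)\|\le\|\Xi\|$, and so
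$$\|GG'(I-\Pi)\|\le2\|\Xi\| .$$

Given $b$, put $z=G(G'G)^{-1}U'\Gamma b$. Then $UG'z=\Gamma b$. Also $\|z\|^2\le2\|b\|^2/n$, because $\Sigma_U\succeq U'\Gamma\Gamma'U$. We have
$$X'\Pi z-\Gamma b=-UG'(I-\Pi)z+(I-UU')E'\Pi z .$$
The squared $\Sigma$-norm of the first term is
$$\|G'(I-\Pi)z\|_{\Sigma_U}^2\le\frac2n\|GG'(I-\Pi)z\|^2\lesssim n\gamma\|z\|^2 .$$
The second term is orthogonal to the range of $\Gamma$, so its squared $\Sigma$-norm is at most $2\|E\|^2\|z\|^2\lesssim n\gamma\|z\|^2$. This proves (A.6).

Now take any $g\in\mathbb R^N$ and put $b=(\sqrt\gamma I+\Gamma'\Gamma)^{-1}\Gamma'g$. Then
$$\|b\|^2\le\frac{\|g\|^2}{4\sqrt\gamma},\qquad \|g-\Gamma b\|\le\|g\|,\qquad \Gamma'(g-\Gamma b)=\sqrt\gamma\,b .$$
Hence $\|g-\Gamma b\|_\Sigma^2\le\gamma\|b\|^2+2\|g\|^2$. With (A.6), this yields
$$\operatorname{dist}_\Sigma(g,W)^2\lesssim\sqrt\gamma\,\|g\|^2. \tag{A.7}$$

Finally, $w^\circ=\Lambda a+(I-\Omega)w^\circ$. Let $g$ be the part of the last term outside $J$. By (A.5), $\|g\|^2\le\eta^2\|a\|$. So (A.6) and (A.7) give
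$$\operatorname{dist}_\Sigma(w^\circ,W+\mathbb R^J)^2\lesssim\gamma\|a\|^2+\sqrt\gamma\,\eta^2\|a\|\lesssim\gamma\|a\|^2+\eta^4 .$$
By (A.4), $\gamma\|a\|^2\le\mathcal E$. ∎

### A.3 Proof of Proposition 2

Lemma 4 with $W=\{0\}$ gives $\tau_i\ge\sqrt{\omega_i}/2$ for every $i$. Since $T\ge CrL$, we may take $\kappa\sqrt r$ as small as needed. For $v\in\mathcal B$ we have $[v'x]\le4\sqrt r$, and (A.2) gives $\|v\|_\Sigma\le5$. Then (A.1) with $m=r$ gives
$$\sup_{u,v\in\mathcal B}|u'(S-\Sigma)v|\le\eta_0,\qquad \eta_0=C\sqrt{rL/T}. \tag{A.8}$$

Call $v$ a *hedge for $i$* if
$$\Lambda'v=0,\qquad \tau_iv_i=1,\qquad \|\tau\circ v\|^2\le2,\qquad \|\tau\circ v\|_1\le2\sqrt r .$$
A hedge has $\|v\|_\Sigma=\|v\|_\Omega\le2\sqrt2$. By (A.2), it belongs to $\mathcal B$.

*Every set of $2r$ predictors supports a hedge for one of its members.* Consider the vectors $\tau\circ v$ with $v$ supported on the set and $\Lambda'v=0$. They form a subspace of $\mathbb R^{2r}$ of dimension at least $r$. Its projector $P$ has some diagonal entry $P_{ii}\ge1/2$. Take $\tau\circ v=P\iota_i/P_{ii}$. Its squared norm is $1/P_{ii}\le2$, so its $\ell_1$ norm is at most $2\sqrt r$.

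*The set $J_0=\{i:\tau_i>8\sqrt{\omega_i}\}$ has fewer than $2r$ members.* Otherwise it supports a hedge $v$ with $\|v\|_\Sigma\le\sqrt2/8$. Then (A.2) gives $\|v\|_n\le1/4$, and (5) gives $1\le1/4+1/4$, a contradiction.

*Most predictors can be hedged in both halves.* Condition on block 1. Say that $i$ is hedged in $A$ if $A\cup\{i\}$ supports a hedge for $i$. Fewer than $2r$ members of any set $A$ are unhedged in $A$. Whether $i$ is hedged in $A$ is independent of whether $i\in A$. Hence, as in the sampling argument of Cohen et al. (2015),
$$\sum_i\mathbb P(i\text{ is unhedged in }A)=2\,\mathbb E\#\{i\in A:i\text{ is unhedged in }A\}\le4r .$$
The same holds for $B$. Let $p_i$ be the probability that $i$ is unhedged in at least one half. Then $\sum_ip_i\le8r$, so $J_1=\{i:p_i>1/4\}$ has at most $32r$ members. Put $J=J_0\cup J_1$.

*Accuracy.* Let $i\notin J$ be hedged in both halves. The supports of $u$ and $v$ in (6) meet only at $i$. So $u'\Sigma v=\omega_iu_iv_i$ whenever either vector is a hedge.

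Taking $v$ to be a hedge and $d=\omega_i$ shows, by (A.8), that the value of (6) is at most $\eta_0$. Now test a minimizer $(d,v)$ against a hedge $u$. Since $u_iv_i=\tau_i^{-2}$, this gives
$$|d-\omega_i|\le2\eta_0\tau_i^2\le128\,\eta_0\,\omega_i .$$
By Hoeffding's inequality, more than half of the repetitions satisfy this bound for every $i\notin J$, except with probability $Ne^{-60L/8}\le(eN)^{-6}$. The medians then satisfy it too. Since $128\eta_0\le1/2$, (4) follows with $\eta=256\eta_0$. ∎

### A.4 Proof of Theorem 1 and Remark 1

**Lemma 5.** *Let $q\ge r$, and let $W$ be fixed with $\dim W\le2q$. Let $\ell^\circ$ be the smallest value of $\ell(v+w)$ over $w\in W$ and $v$ with at most $q$ nonzero entries. W.h.p., the subset fit has loss $\lesssim\ell^\circ+qL/T$ if $qL\le cT$. W.h.p., the convex fit has loss $\lesssim\ell^\circ+q^2L/T$ if $q^2L\le cT$.*

*Proof.* The first claim is Lemma 3.

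For the second, apply Lemma 4 with $\lambda=1/(8q)$, so that $\dim\mathcal H\lesssim q^2$. Let $(v^\circ,w^\circ)$ attain $\ell^\circ$, and note that $\ell^\circ\le\ell(0)\le1$. Let $(v,w)$ be the convex fit. Put
$$Z=(v+w-v^\circ-w^\circ)'x,\qquad \phi=\|Z\|_n,\qquad \psi=\|\tau\circ(v-v^\circ)\|_1 .$$
By (A.2) and (A.3), $\|Z\|\lesssim\phi+\kappa\psi$. We have $[\tilde y]=0$ and $\langle\tilde y,Z\rangle=0$. So (A.1) with $m=q^2$ gives
$$|\langle\tilde y,Z\rangle_n|\le Cq\kappa\,(\|Z\|+4\psi/q)\le C_*(q\kappa\phi+\kappa\psi),$$
where $C_*$ does not depend on $C_0$. By Lemma 1, $\|w^*-v^\circ-w^\circ\|_n^2\le2\ell^\circ$ and $1/2\le\|y\|_n\le2$. Take $C_0\ge8C_*$, so that $\mu\ge4C_*\kappa$ and $\mu\asymp\kappa$.

Let $I$ be the support of $v^\circ$. Applying (5) to each $i\in I$ gives
$$\|\tau\circ v^\circ\|_1-\|\tau\circ v\|_1\le2\sum_{i\in I}\tau_i|v_i-v_i^\circ|-\psi\le2q(\phi+\lambda\psi)-\psi=2q\phi-\tfrac34\psi .$$
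Comparing the objective at $(v,w)$ and at $(v^\circ,w^\circ)$ now yields
$$\phi^2\le2\sqrt{2\ell^\circ}\,\phi+2C_*(q\kappa\phi+\kappa\psi)+\mu\big(2q\phi-\tfrac34\psi\big).$$
Thus $\phi^2+\mu\psi/4\lesssim b\phi$, where $b=\sqrt{\ell^\circ}+q\kappa\lesssim1$. It follows that $\phi\lesssim b$ and $\kappa\psi\lesssim b^2\lesssim b$. Hence $\|Z\|\lesssim b$, which proves the claim. ∎

We now prove the theorem. Put $p=1$ for the subset version and $p=2$ for the convex version. The blocks are independent, so each step can be analyzed conditionally on the earlier ones. Step 3 of Algorithm 2 is least squares over at most $N+1$ lines through the origin. Lemma 3 gives
$$\ell(\widehat w)\lesssim\min\{1,\min_k\ell(w_k)\}+rL/T. \tag{A.9}$$
We may therefore assume that $r^pL/T$ is below a small constant.

If $N<rL$, Lemma 3 gives $\ell(w_0)\lesssim rL/T$, and we are done. Otherwise, Propositions 1 and 2 and Lemma 5 give
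$$\ell(w_r)\lesssim r^pL/T+\mathcal E .$$
If $\gamma\le c_0$, Lemma 3 also gives $\ell(w_0)\lesssim\gamma R^*$. If $\gamma>c_0$, the inequality $s\min(1,\gamma/s^2)\le\sqrt\gamma$ gives $\mathcal E\le\sqrt\gamma R^*\lesssim\gamma R^*$, so $\mathcal E\lesssim\Delta$. In both cases (A.9) gives the stated bound. The total failure probability is at most $50(eN)^{-6}\le(eN)^{-2}$.

For Remark 1, the best forecast supported on $A$ has MSFE $\sigma^2+\beta'(I+M_A)^{-1}\beta$, and $R^*\ge\sigma^2$. If $k^pL/T$ is small, apply Lemma 5 with $q=35k$ and then (A.9). Otherwise (A.9) alone suffices. ∎

### A.5 Proof of Theorem 2 and Corollary 1

*Part (a).* Rescale so that $\Omega=I$, and put $b=M^{1/2}(I+M)^{-1}\beta$. We rotate the loadings toward an unknown direction, as is usual in lower bounds for PCA (e.g., Vu and Lei, 2013).

Fix an $N\times r$ matrix $U_0$ with orthonormal columns and a vector $h\in\mathbb R^r$ with $\|h\|\le1$. Draw $u$ uniformly from the unit vectors orthogonal to $U_0$, and set
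$$U=U_0(I-hh')^{1/2}+uh',\qquad \Lambda=UM^{1/2}.$$
Then $U'U=I$, so the strength matrix is $M$. Moreover,
$$w^*=Ub,\qquad u'w^*=h'b,\qquad \chi:=u'\Sigma^{-1}u=1-h'M(I+M)^{-1}h\le1 .$$

*Step 1: information.* Let $Q$ be the law of one observation when the term $uh'$ is deleted from $U$. Let $\mathcal K$ be the Kullback–Leibler divergence of the true law from $Q$.

The two laws differ only in the conditional law of $u'x$ given $(y,U_0'x)$. It is $N(0,1)$ under $Q$ and $N(m,1+v)$ under the true law, where $m$ and $v$ are the conditional mean and variance of $g=h'M^{1/2}f$. Thus
$$\mathcal K=\tfrac12\big(\mathbb Em^2+v-\log(1+v)\big)\le\tfrac12h'Mh. \tag{A.10}$$

We need a second bound for weak factors. Consider any $Z=\alpha y+p'U_0'x$, and write $(I-hh')^{1/2}p=z-\alpha b$. Using $\|p\|\ge\|z-\alpha b\|$, direct expansion gives
$$\operatorname{Var}Z\ge\alpha^2R^*+z'(I+M)z,\qquad \operatorname{Cov}(g,Z)=\alpha h'b+h'Mz .$$
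Since $\mathbb Em^2=\sup_Z\operatorname{Cov}(g,Z)^2/\operatorname{Var}Z$, the Cauchy–Schwarz inequality gives $\mathbb Em^2\le(h'b)^2/R^*+\|Mh\|^2$. Also $v\le h'Mh\le\|Mh\|$ and $v-\log(1+v)\le v^2/2$. Therefore
$$\mathcal K\le(h'b)^2/R^*+\|Mh\|^2. \tag{A.11}$$

*Step 2: from information to loss.* Suppose $\mathcal K\le\gamma/64$ and $N\ge64$. Put $\rho^2=16(\mathcal K/\gamma+1/N)\le1/2$. Let $w_\perp$ be the component of $\widehat w$ orthogonal to $U_0$, and let $\mathcal A$ be the event $|u'\widehat w|>\rho\|w_\perp\|$.

Under $Q$, the sample is independent of $u$. The spherical cap bound gives
$$Q(\mathcal A)\le2e^{-(N-r)\rho^2/2}\le2e^{-4(T\mathcal K+1)} .$$
The data processing inequality gives $\mathbb P(\mathcal A)\log(1/Q(\mathcal A))\le T\mathcal K+\log2$. So $\mathbb P(\mathcal A)\le1/2$ on average over $u$, and hence for some fixed $u$.

Since $w^*$ lies in the span of $U_0$ and $u$, and $\Sigma\succeq I$, we have $\|w_\perp\|^2\le(u'\widehat w)^2+\ell(\widehat w)$. Outside $\mathcal A$, this implies $(u'\widehat w)^2\le2\rho^2\ell(\widehat w)$. Also $(u'\widehat w-h'b)^2\le\chi\,\ell(\widehat w)$. Thus, with probability at least $1/2$,
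$$\ell(\widehat w)\ge\frac{(h'b)^2}{4\rho^2+2\chi}\ge\frac{(h'b)^2}{4}. \tag{A.12}$$

*Step 3: choice of $h$.* Split $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$ over the three index sets below. In each case $h$ is supported on the set in question. A set with $\mathcal E_i=0$ is ignored.

1. *Indices with $s_j\ge1$ and $s_j>\gamma/32$.* Take $h_j\propto b_j/s_j$ with $h'Mh=\gamma/32$. Then $\|h\|\le1$, and (A.10) gives $\mathcal K\le\gamma/64$. Moreover,
$$(h'b)^2=\frac\gamma{32}\sum_j\frac{\beta_j^2}{(1+s_j)^2}\ge\frac{\mathcal E_1}{64}.$$

2. *Indices with $1\le s_j\le\gamma/32$.* Put $k_j=s_j/\gamma+1/s_j$, and take the unit vector with $h_j\propto b_j/k_j$. Again $\mathcal K\le\gamma/64$. Here $\chi=h'(I+M)^{-1}h$ and $1/N\le1/\gamma\le h'Mh/\gamma$. So $4\rho^2+2\chi\lesssim\sum_jk_jh_j^2$. The first bound in (A.12) is then at least a constant times
$$\sum_j\frac{b_j^2}{k_j}\ge\frac14\sum_j\frac{\beta_j^2}{1+s_j^2/\gamma}\ge\frac{\mathcal E_2}{8}.$$

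3. *Indices with $s_j<1$.* Take $h^0_j\propto b_j/(1+s_j^2/\gamma)$, normalized by $\|h^0\|^2+\|Mh^0\|^2/\gamma=1$. Then
$$V:=(h^{0\prime}b)^2=\sum_j\frac{b_j^2}{1+s_j^2/\gamma}\ge\frac{\mathcal E_3}{4}.$$
Put $h=\theta h^0$ with $\theta^2=\min(1,\gamma R^*/V)/128$. By (A.11), $\mathcal K\le\gamma/64$. Also $(h'b)^2=\min(V,\gamma R^*)/128$.

One of the $\mathcal E_i$ is at least $\mathcal E/3$. The corresponding choice of $h$ proves (a).

*Part (b).* For $r\le N/4$, there is a family $\mathcal J$ of $r$-subsets of the predictors whose pairwise symmetric differences have more than $r/2$ elements, and with $\log|\mathcal J|\ge(r/5)\log(N/r)$ (Massart, 2007, Lemma 4.10). For large $N_0$, $\log|\mathcal J|\ge4\log2$. Put
$$\theta^2=\tfrac14\min(1,\log|\mathcal J|/T).$$

Fix $0<\omega<1/2$. For $J\in\mathcal J$, let each predictor in $J$ load on its own factor, with loading $\sqrt{1-\omega}$ and noise variance $\omega$. Let the other predictors be pure noise of variance one. Set every $\beta_j=\theta/\sqrt{r(1-\omega)}$, and set $\sigma^2=1-\|\beta\|^2$.

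Then $\Sigma=I$ and $w^*=\theta r^{-1/2}\sum_{i\in J}\iota_i$. All strengths equal $(1-\omega)/\omega$, so $\Delta\le\Delta_0$ for small $\omega$.

The divergence of one observation from $N(0,I_{N+1})$ is $-\tfrac12\log(1-\theta^2)\le\theta^2$. By Fano's inequality, every estimator of $J$ errs with probability at least $1/2$ for some $J$. Distinct vectors $w^*$ are at squared distance at least $\theta^2/2$. So whenever the one nearest to $\widehat w$ is wrong, $\ell(\widehat w)\ge\theta^2/8$. This proves (b). ∎

*Proof of Corollary 1.* Gaussian factors satisfy Assumption A with probability at least $1-(eN)^{-2}$, by the covariance bound cited in Lemma 1. So Theorem 1 gives the upper bound.

Since $r\le\sqrt N$, Theorem 2(b) gives a lower bound of order $rL/T$. For the other term, take $\beta_1^2=\sigma^2=1/2$ and all other $\beta_j=0$. As $s_1$ runs from $0$ to $\sqrt\gamma$, $\mathcal E$ runs continuously from $0$ to at least $\min(1,\gamma)/4$. Hence some $s_1$ gives $\mathcal E=\Delta_0\le\gamma R^*$, and so $\Delta=\Delta_0$. Theorem 2(a) then gives a lower bound of order $\Delta_0$. The larger of the two lower bounds is at least half their sum. ∎
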